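# How many volatility models can be compared? Sharp thresholds for the robustified Gaussian quasi-BIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covariate selection in a non-ergodic log-linear volatility regression contaminated by jumps, when the number $p$ of covariates grows with the sample size $n$. We bound the robustified quasi-likelihood of the best wrong model for continuous Itô covariates, and show that the bound is exact for independent Wiener covariates. In that design, Schwarz's penalty is consistent up to $p\approx n$ and no further. The penalty $2\log p$ is consistent up to $\log p=C^*\sqrt n$ with an explicit constant $C^*$, and beyond this point every selection procedure fails.

## 1. Introduction

Consider a scalar response $Y$ and a $p$-dimensional covariate process $X$, defined over the time interval $[0,1]$ on a filtered probability space by

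$$Y_t=Y_0+\int_0^t\mu_v\,dv+\int_0^te^{\eta_v/2}\,dw_v+J_t,\qquad \eta_t=\alpha_0+\theta_0^\top X_t, \tag{1.1}$$

$$X_t=X_0+\int_0^t\mu'_v\,dv+\int_0^t\sigma'_v\,dw'_v.$$

Here:

- $w'$ is a multidimensional standard Wiener process whose first coordinate is $w$;
- $\mu,\mu',\sigma'$ are adapted càdlàg processes;
- $J$ is an adapted step process with $N_J$ jumps of arbitrary sizes.

We observe $(X,Y)$ at the times $t_j=j/n$, $0\le j\le n$. The true model is the support $m^*$ of $\theta_0$. The candidates are all sets $m\subset\{1,\dots,p\}$ with $|m|\le K$, where $K\ge|m^*|$ is fixed.

Eguchi and Masuda [6] proved that a density-power version of the BIC selects the true volatility from a fixed finite list, in spite of the jumps. Their main simulation is a subset selection problem of the form (1.1) with $p=3$. Our objective is to find how long the list may be.

The question is delicate because the horizon is fixed. Sampling more often does not decorrelate the covariates, and among many independent paths some will closely follow the true log-volatility. We determine exactly how much such paths can achieve. For independent Wiener covariates, the best model that omits $D\subset m^*$ and includes $l\ge1$ irrelevant covariates changes twice the maximal quasi-log-likelihood by

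$$l\log p-\frac{n|\theta_{0,D}|^2}{8\,l\log p}+o_p(\log p), \tag{1.2}$$

whenever the second term is $O(\log p)$. The corresponding upper bound holds for correlated covariates with stochastic volatility and leverage. This formula gives the consistency region of every penalty of order $\log p$. We then show that no procedure improves on the penalty $2\log p$.

We briefly review related work. Quasi-likelihood analysis for volatility regression is developed in [14]. Schwarz's criterion [13] is justified for such models in [4], and the robustified quasi-likelihood is due to [5]. These works have fixed dimension.

For regression with independent Gaussian design, an irrelevant variable can gain $2\log p$ [7], the BIC fails beyond $p\approx\sqrt n$ [1], and fixed coefficients can be recovered with $\log p$ of order $n$ [10, 17]. All three facts change here. The penalty $2\log p$ itself is that of [7, 1], and a threshold in the form of a minimum over subsets appears in [10].

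Fujimori and Nishiyama [8] estimate $\theta_0$ in the jump-free version of (1.1) with $p\gg n$. They assume that a compatibility factor stays away from zero. This fails for independent Wiener covariates, since one of them approaches a relevant covariate in $L^2[0,1]$. For unit-root regressors, Mei and Shi [11] and Wijler [18] obtain restricted eigenvalue bounds and Lasso rates, and [9] proves selection consistency for unit-root autoregressions with many predictors. To our knowledge, neither a sharp selection threshold nor a matching impossibility result was known for integrated covariates, even without jumps.

The proofs use several ideas from information theory. Averaging over a random Wiener path with the target held fixed is the viewpoint of random quantization [2]. Second-moment arguments for sparse combinations of codewords appear in [15]. Our impossibility proof combines the information-density bound of [16] with a volatility filter of the kind studied in [12]; the link between filtering and information goes back to [3].

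Section 2 gives the setup, Section 3 the results, and Section 4 two examples. The proofs are in Section 5, with three auxiliary lemmas in the Appendix.

## 2. Preliminaries

### 2.1. Basic notation and setup

Write $R=\log p$, $\vartheta=(\alpha,\theta)$ and $m^*=\{1,\dots,s\}$. The integers $s\le K$ are fixed, and the model may otherwise depend on $n$. The symbol $|\cdot|$ denotes the Euclidean norm or cardinality, and $\sigma'_{k,t}$ is the $k$th row of $\sigma'_t$.

"Whp" means with probability tending to one. Within a whp statement, $o(\cdot)$ stands for a deterministic bound that is uniform in all indices and parameters concerned. Constants $c,C$ do not depend on $n$.

**Assumption 2.1.** There is a constant $C_0$ for which the following hold.

1. $|\mu_t|,|X_{k,0}|,|\mu'_{k,t}|\le C_0$. Moreover, $C_0^{-1}|\delta|\le|\sigma_t'^\top\delta|\le C_0|\delta|$ for every $\delta$ with at most $2K$ nonzero entries.
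2. For any deterministic partitions of $[0,1]$ into intervals whose lengths are uniformly of exact order $1/R$,
$$\max_{k\le p}\int_0^1|\sigma'_{k,t}-\sigma'_{k,\tau(t)}|^2dt\xrightarrow{p}0,$$
where $\tau(t)$ is the left endpoint of the interval containing $t$.

Write $w'=(w,B_1,\dots,B_s,w'')$, where $B_k$ enters $X_k$ with a coefficient $\gamma_{k,t}$ and enters no other covariate. This is no restriction, since we may add coordinates with $\gamma_k=0$. For $D\subset m^*$, define the possibly random signal strength

$$\mathsf a_n(D)=\frac{\sqrt{n/2}}{\log p}\int_0^1\Big(\sum_{k\in D}\theta_{0,k}^2\gamma_{k,t}^2\Big)^{1/2}dt .$$

The *Wiener design* is the case $w'=(w,X)$, in which $X$ is a standard Wiener process independent of $w$. Then $\mathsf a_n(D)=\sqrt{n/2}\,|\theta_{0,D}|/\log p$.

### 2.2. Robustified Gaussian quasi-likelihood

Let $\lambda=\lambda_n>0$, $c_\lambda=(1+\lambda)^{-3/2}$ and $\eta_j(\vartheta)=\alpha+\theta^\top X_{t_{j-1}}$. The density-power quasi-likelihood of [5, 6] is

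$$\mathbb H_n(\vartheta)=(2\pi)^{-\lambda/2}\sum_{j=1}^ne^{-\lambda\eta_j(\vartheta)/2}\Big\{\frac1\lambda\exp\Big(-\frac{\lambda n(\Delta_jY)^2}{2e^{\eta_j(\vartheta)}}\Big)-c_\lambda\Big\},$$

where $\Delta_jY=Y_{t_j}-Y_{t_{j-1}}$. For a fixed radius $r$, put

$$\Theta_m=\{\vartheta:|\vartheta|\le r,\ \operatorname{supp}\theta\subset m\},\qquad \hat{\mathbb H}_m=\max_{\Theta_m}\mathbb H_n.$$

**Assumption 2.2.** We have $p\to\infty$, $R=O(\sqrt n)$, $\lambda\to0$ and $(1+N_J)/\lambda=O_p(n^{1/7})$. The radius satisfies $r>\limsup_n(|\vartheta_0|+2KR/\sqrt n)$.

## 3. Gaussian quasi-BIC with many covariates

Assumptions 2.1 and 2.2 are in force throughout.

### 3.1. Stochastic expansion for the best wrong model

For $D\subset m^*$ and $0\le l\le K-s+|D|$, let

$$\Xi_n(D,l)=\max\big\{2(\hat{\mathbb H}_m-\hat{\mathbb H}_{m^*}):\ m^*\setminus m=D,\ |m\setminus m^*|=l\big\}.$$

**Theorem 3.1.** *Let $l\ge1$.*

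*(i) For every $H>0$,*
$$\frac{\Xi_n(D,l)}{\log p}\le\max\Big\{l-\frac{\mathsf a_n(D)^2}{4l},\,-H\Big\}+o_p(1).$$

*(ii) In the Wiener design, if $\mathsf a_n(D)=O(1)$, then*
$$\frac{\Xi_n(D,l)}{\log p}=l-\frac{\mathsf a_n(D)^2}{4l}+o_p(1).$$

Part (ii) is (1.2). Together, the two parts show that the Wiener design is least favourable at a given signal strength.

### 3.2. Asymptotic probability of model selection

Let $\hat m_n$ minimize $-2\hat{\mathbb H}_m+|m|\pi_n$ over $|m|\le K$. The choice $\pi_n=\log n$ gives the dpGQBIC of [6]. For $\rho\ge0$ and $1\le k\le s$, set

$$\mathsf t_\rho(k)=\max_{1\le l\le K-s+k}2\sqrt{l\,\{\rho k-(\rho-1)l\}_+}.$$

**Theorem 3.2.** *Suppose that $\pi_n/\log p\to\rho\in[0,\infty)$.*

*(i) If $\rho>1$, then for every $\epsilon>0$,*
$$P\big[\hat m_n\ne m^*,\ \ \mathsf a_n(D)\ge\mathsf t_\rho(|D|)+\epsilon\text{ for all }\emptyset\ne D\subset m^*\big]\to0.$$

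*(ii) In the Wiener design, $P[\hat m_n=m^*]\to0$ in each of the following cases:*

- *$\rho<1$ and $s<K$;*
- *$\limsup_n\mathsf a_n(D)<\mathsf t_\rho(|D|)$ for some nonempty $D\subset m^*$.*

Taking $l=k$ gives $\mathsf t_\rho(k)\ge2k$, and the inequality $l(2k-l)\le k^2$ gives $\mathsf t_2(k)=2k$. If $\rho\ne2$ and $K>s$, one of $l=k\pm1$ gives $\mathsf t_\rho(k)>2k$ for large $k$. Thus any $\rho>1$ prevents overfitting, but only $\rho=2$ is optimal for every model size.

The threshold $2|D|$ cannot be improved by any other method.

**Theorem 3.3.** *Consider the Wiener design with $\mu=J=0$. Let the coordinates of $\theta_0$ be permuted uniformly at random, independently of $(w,X)$. If $\limsup_n\mathsf a_n(D)<2|D|$ for some nonempty $D\subset m^*$, then every selection procedure finds the true support with probability tending to zero. This holds even if the procedure knows $\alpha_0$, the values of the nonzero coefficients, and the whole path of $X$.*

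For nonzero coefficients that do not depend on $n$, the condition $\mathsf a_n(D)>2|D|$ for all nonempty $D$ reads

$$\log p<C^*\sqrt n,\qquad C^*=\min_{\emptyset\ne D\subset m^*}\frac1{\sqrt8\,|D|}\int_0^1\Big(\sum_{k\in D}\theta_{0,k}^2\gamma_{k,t}^2\Big)^{1/2}dt. \tag{3.1}$$

In the Wiener design, the robustified criterion with penalty $2\log p$ therefore reaches the same boundary as the best procedure that has known coefficients and jump-free data.

**Remark 3.4.** The results concern bounded model size, continuous covariates and exhaustive search. The boundary cases are not treated. The exponent $1/7$ in Assumption 2.2 is chosen for convenience.

## 4. Examples

### 4.1. Wiener covariates

Take the coefficients $(-2,3)$ of [6, Section 4.1], now in the Wiener design, with $K\ge3$. For $p=n^{c+o(1)}$ with $c>0$, the dpGQBIC has $\rho=1/c$ and $\mathsf a_n(D)\to\infty$ for nonempty $D$. Its success probability tends to one if $c<1$ and to zero if $c>1$.

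The penalty $2\log p$ works up to (3.1), with

$$C^*=8^{-1/2}\min\{2,\,3,\,\sqrt{13}/2\}\approx0.637.$$

The first wrong models to prevail replace both relevant covariates at once.

### 4.2. Factor covariates with stochastic volatility

Let $dX_{k,t}=\gamma_{k,t}\,dB_{k,t}+f_{k,t}^\top dF_t$ and $X_0=0$. Here $(F,B_1,\dots,B_p)$ is a standard Wiener process, and $F$ has fixed dimension and contains $w$. Suppose that $\gamma_k$ and $f_k$ are uniformly bounded continuous Itô processes with uniformly bounded coefficients, and that $\gamma_k\ge c>0$.

Assumption 2.1(1) is immediate, and (2) follows from (A.1) below and a union bound. For fixed nonzero coefficients, the dpGQBIC is consistent when $p=n^{c'+o(1)}$ with $0<c'<1$. The penalty $2\log p$ succeeds, up to a vanishing probability, on the event $\{\log p\le(1-\epsilon)C^*\sqrt n\}$. The constant $C^*$ is now random and is governed by the volatility of volatility.

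## 5. Proofs

### 5.1. Proof of Theorem 3.1

We first reduce $\mathbb H_n$ to a quadratic random field. We then bound that field by integrating out the irrelevant covariates while keeping the observation noise fixed.

For $\vartheta\in\bigcup_m\Theta_m$, put $\mathbb D=2\{\mathbb H_n(\vartheta)-\mathbb H_n(\vartheta_0)\}$ and

$$e_j=\eta_j(\vartheta)-\eta_j(\vartheta_0),\qquad x_j=\frac{e_j}{\sqrt2},\qquad u=\frac{\sqrt{n/2}}{R}(\theta-\theta_0).$$

We identify a process $N$ with the vector $(N_{t_{j-1}})_{j\le n}$, so that $x$ equals $Rn^{-1/2}u^\top X$ plus a constant. Let

$$Z_j=\sqrt n\,\Delta_jw,\qquad \xi_j=\frac{Z_j^2-1}{\sqrt2},\qquad \ell_I(x)=\sum_{j\in I}(2x_j\xi_j-x_j^2),$$

and omit $I$ when the sum is over all indices.

Set $z_j=\sqrt n\,\Delta_jY\,e^{-\eta_j(\vartheta_0)/2}$, $\omega_j=(2\pi e^{\eta_j(\vartheta_0)})^{-\lambda/2}$ and

$$\varphi(v,z)=\lambda^{-1}\big\{e^{-\lambda(v+z^2e^{-v})/2}-1\big\}-c_\lambda(e^{-\lambda v/2}-1).$$

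Then $\mathbb D=\sum_j\mathbb D_j$ with $\mathbb D_j=2\omega_j\{\varphi(e_j,z_j)-\varphi(0,z_j)\}$. The robustified score is $\tilde\xi_j=\omega_j\psi(z_j)$, where

$$\psi(z)=\sqrt2\,\partial_v\varphi(0,z)=\{(z^2-1)e^{-\lambda z^2/2}+\lambda c_\lambda\}/\sqrt2,\qquad E\psi(Z_j)=0.$$

An index $j$ is *clean* if $J$ has no jump in $(t_{j-1},t_j]$.

Fix $M\ge1$. Divide $\{1,\dots,n\}$ into consecutive *blocks* $I$ of length $(1+o(1))nM/R$. Divide each block into *cells* $\mathsf c$ of length $(1+o(1))n^{1/3}$. The block $\{i+1,\dots,i'\}$ is identified with $(t_i,t_{i'}]$. The projection $\Pi$ subtracts block means, and $\Pi'$ subtracts cell means. We write $\Sigma_Id=\sum_{j\in I}d_j$. For a set $\mathcal B$ of blocks, define

$$\mathbb L(u,\mathcal B)=\sum_{I\notin\mathcal B}\ell_I\big(Rn^{-1/2}\,\Pi\,u^\top X\big).$$

There are at most $e^{R/M}$ sets $\mathcal B$. Lemmas A.1 and A.2 and a union bound show that whp, for all $k\le p$ and all $|\mathcal B|\le\epsilon_nR$,

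$$|\Pi'X_k|^2\le Cn^{1/3},\qquad |\langle\Pi X_k,\tilde\xi-\xi\rangle|+|\langle\Pi X_k,\xi1_{\mathcal B}\rangle|=o(\sqrt n). \tag{5.1}$$

Here $\epsilon_n\to0$ is any given sequence. Sub-Gaussian tails also give, whp,

$$|e_i-e_j|\le C\{(R+\log n)|i-j|/n\}^{1/2}\quad\text{for all }i,j,\vartheta. \tag{5.2}$$

In particular, $e$ oscillates by $o(1)$ on each cell.

#### 5.1.1. Reduction to a quadratic field

When $R\asymp\sqrt n$, we cannot assume that competitive models have uniformly small $e$. The next lemma allows for this.

**Lemma 5.1.** *For $\epsilon\in(0,1/2)$ there is $\epsilon_0>0$ such that, whp, the following hold for all $\vartheta$.*

*(i) If $\mathbb D\ge-n^{0.6}$, there is a set $\mathcal B$ of $o(R)$ blocks with*
$$\mathbb D\le(1-\epsilon)^{-1}\mathbb L\big((1-\epsilon)u,\mathcal B\big)+5R/M+o(R)|u|.$$

*(ii) If $\max_j|e_j|\le\epsilon_0$, then $\mathbb D\ge\ell(x)-\epsilon|x|^2-o(R)(1+|u|)$.*

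*Proof.* We work on the events of (5.1), (5.2) and Lemma A.2. Call a cell *near* if $|e_j|\le\epsilon_0$ throughout it, and *far* otherwise. Let $F$ be the union of the far cells, and put $x^\circ=x1_{F^c}$.

*Step 1: near cells.* We have

$$\partial_v^2\varphi=e^{-\lambda(v+z^2e^{-v})/2}\Big\{-\frac{z^2e^{-v}}2+\frac\lambda4(1-z^2e^{-v})^2\Big\}-\frac{c_\lambda\lambda^2}4e^{-\lambda v/2}.$$

For $|v|\le\epsilon_0\le1$, this is bounded by $C/\lambda$ and differs from $-z^2/2$ by at most $C(\epsilon_0+\lambda)(1+z^4)$. Hence, on near cells,

$$|\mathbb D_j-2x_j\tilde\xi_j+Z_j^2x_j^2|\le q_jx_j^2,$$

where $q_j=C\epsilon_0(1+Z_j^4)$ for clean $j$ and $q_j=C/\lambda+Z_j^2$ otherwise.

The cell averages of $Z_j^2$ are $1+o(1)$, those of $q_j$ are at most $C\epsilon_0$, and $\max_j(q_j+Z_j^2)=O(n^{1/7})$. Compare $x_j$ with its cell mean $\bar x$ by

$$|x_j^2-\bar x^2|\le\epsilon_0\bar x^2+2\epsilon_0^{-1}(x_j-\bar x)^2.$$

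By (5.1) and the boundedness of $\theta$, we have $n^{1/7}|\Pi'x|^2=o(\sqrt n)|\theta-\theta_0|=o(R)|u|$. For small $\epsilon_0$, it follows that

$$\Big|\sum_{j\notin F}\mathbb D_j-2\langle x^\circ,\tilde\xi\rangle+|x^\circ|^2\Big|\le\frac\epsilon2|x^\circ|^2+o(R)|u|. \tag{5.3}$$

Splitting $x$ into $\Pi x$ and its block means, we obtain from (5.1) and Lemma A.2(b)

$$|\langle x,\tilde\xi-\xi\rangle|\le o(R)|u|+o(\sqrt R)|x|.$$

This proves (ii).

*Step 2: far cells.* We claim that $\sum_{j\in\mathsf c}\mathbb D_j\le-c_0|\mathsf c|$ on every far cell, for some $c_0=c_0(\epsilon_0)>0$. Fix a large constant $U_0$. Each far cell falls into one of three cases.

(a) Suppose $\epsilon_0/2\le|e_j|\le2U_0$ on the cell. In this range, $|\varphi|\le C/\lambda$ and
$$\varphi(v,z)=-(v+z^2e^{-v})/2+O(\lambda(1+z^4)).$$
The cell average of $\mathbb D_j$ is therefore $-(v+e^{-v}-1)+o(1)$, where $v$ is any value of $e$ on the cell. This is at most $-c_0$.

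In the other two cases we use $-\varphi(0,z)\le\min(z^2/2,1/\lambda)$. The cell average of $-\omega_j\varphi(0,z_j)$ is then at most $1$.

(b) Suppose $e_j\ge U_0$ on the cell. Then
$$\varphi(e_j,z_j)\le(\lambda^{-1}-c_\lambda)(e^{-\lambda U_0/2}-1)=-U_0/2+o(1).$$

(c) Suppose $e_j\le-U_0$ on the cell. Write $v=-e_j$, $y=e^{\lambda v/2}-1$ and $A=(1+y)^{-1}+\lambda c_\lambda$. Both $y$ and $A$ are constant on the cell up to factors $1+o(1)$. We always have $\varphi(-v,z)\le y/\lambda$. If $|z|\ge e^{-v/3}$, then $z^2e^v\ge2v$, and so $\varphi(-v,z)\le-Ay/\lambda$.

By Lemma A.2(c), the proportion of indices with $|z_j|<e^{-v/3}$ is at most $e^{-v/3}+o(\lambda)\le A/10$. Thus the cell average of $\omega_j\varphi(e_j,z_j)$ is at most

$$-\frac{Ay}{2\lambda}\le-\frac{1-e^{-\lambda U_0/2}}{2\lambda}=-U_0/4+o(1).$$

This proves the claim.

*Step 3: the far set is small.* By (5.3), maximization over the cell means, and Lemma A.2,

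$$\sum_{j\notin F}\mathbb D_j\le2\sum_{\mathsf c}\frac{(\Sigma_{\mathsf c}\tilde\xi)^2}{|\mathsf c|}+2|\Pi'x|\,|\tilde\xi|+o(\sqrt n)\le n^{0.68}.$$

If $\mathbb D\ge-n^{0.6}$, Step 2 now gives $|F|\le n^{0.7}$. Then (5.2) gives $\max_j|x_j|\le Cn^{0.1}$.

The same argument with $\epsilon_0/2$ shows that at most $n^{0.7}$ indices have $|e_j|>\epsilon_0/2$. Let $\mathcal B$ consist of the blocks meeting $F$. By (5.2), each of them contains at least $cn/(R+\log n)$ such indices. Hence

$$|\mathcal B|\le Cn^{-0.3}(R+\log n)=o(R).$$

*Step 4: removal of block means.* On a far cell,

$$\Big|\sum_{j\in\mathsf c}x_j\tilde\xi_j\Big|\le Cn^{0.1}n^{0.17}+o(1)\sum_{j\in\mathsf c}|\tilde\xi_j|=o(|\mathsf c|).$$

Steps 1 and 2 therefore give

$$\mathbb D\le2\langle x,\tilde\xi\rangle-(1-\epsilon)|x^\circ|^2-c_0|F|/2+o(R)|u|.$$

Denote block means by bars. Since $|\Sigma_I\tilde\xi|/|I|\le Cn^{0.17-1/3}$,

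$$\langle x,\tilde\xi\rangle=\langle\Pi x,\tilde\xi\rangle+\sum_I\bar x^\circ_I\,\Sigma_I\tilde\xi+o(|F|).$$

Also,

$$|x^\circ|^2\ge\sum_I|I|(\bar x_I^\circ)^2+|1_{\mathcal B^c}\Pi x|^2.$$

The terms involving $\bar x^\circ_I$ contribute at most $2\sum_I(\Sigma_I\tilde\xi)^2/|I|\le5R/M$, by Lemma A.2(a),(b). Finally, (5.1) replaces $\langle\Pi x,\tilde\xi\rangle$ by $\langle\Pi x,\xi1_{\mathcal B^c}\rangle$ at a cost $o(R)|u|$. This proves (i). ∎

#### 5.1.2. A uniform bound for the quadratic field

Let $a_t(u)$ be the vector of the first $s+1$ entries of $\sigma_t'^\top u$, and let $b_t(u)$ be the norm of the remaining entries. For $\beta\in(0,2)$, put

$$\Gamma_\beta(a,b)=\max\Big\{\tfrac12\sqrt{\beta(2-\beta)}\,|a|,\ \tfrac14(2-\beta)\sqrt\beta\,b\Big\}.$$

**Lemma 5.2.** *Fix $0\le l\le K$, $\beta\in(0,2)$ and $U,\epsilon>0$. For every sufficiently large fixed $M$ and every $\epsilon_n\to0$, whp,*
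$$\frac\beta{2R}\mathbb L(u,\mathcal B)\le l-\int_0^1\Gamma_\beta(a_t(u),b_t(u))\,dt+4\epsilon$$
*for all $|\mathcal B|\le\epsilon_nR$ and all $|u|\le U$ with at most $l$ nonzero entries outside $m^*$.*

*Proof.* *Step 1: freezing the coefficients.* Let $\hat X_t=\int_0^t\sigma'_{\tau(v)}dw'_v$, where $\tau$ refers to the blocks. By Assumption 2.1(2), there are deterministic $v_n\to0$ with $v_n\ge R^{-1/4}$ such that, whp,

$$\max_k\int_0^1|\sigma'_{k,t}-\sigma'_{k,\tau(t)}|^2dt\le v_n^4.$$

Let $\mathcal B_k$ be the set of blocks $I$ over which this integral is at least $v_n^2|I|/n$. Then $|\mathcal B_k|\le2v_n^2R$.

Define $N_k$ from $X_k-\hat X_k$ by stopping its martingale part, within each block, when the quadratic variation accumulated in that block reaches $v_n^2|I|/n$. Outside $\mathcal B_k$, we have $\Pi X_k=\Pi\hat X_k+\Pi N_k$. Lemma A.1 gives, whp, for all $k$ and all sets $\mathcal A$ of blocks,

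$$|\Pi N_k|^2=o(n/R),\qquad \langle\Pi N_k,\xi1_{\mathcal A}\rangle=o(\sqrt n),$$

$$|\Pi\hat X_k|^2\le Cn/R,\qquad|\langle\Pi\hat X_k,\xi1_{\mathcal A}\rangle|\le C\sqrt n.$$

Define $\hat{\mathbb L}$ as $\mathbb L$ with $\hat X$ in place of $X$, and put $\mathcal B'=\mathcal B\cup\bigcup_{k:u_k\ne0}\mathcal B_k$. The preceding bounds and (5.1) yield

$$\mathbb L(u,\mathcal B)\le\hat{\mathbb L}(u,\mathcal B')+o(R).$$

They also show that $\hat{\mathbb L}/R$ is uniformly Lipschitz in $u$ on each support. It thus suffices to treat $\hat{\mathbb L}$ on a deterministic $1/R$-net of at most $p^l(CR)^{2K}$ points.

*Step 2: an exponential martingale.* Fix $u$ and $\mathcal B$. Conditionally on the past at its left endpoint $\tau_I$, a block has the structure of Lemma A.3, with

$$L=|I|,\qquad \mathsf M=\mathsf M_I=R|I|/n,\qquad (a,b)=(a_{\tau_I}(u),b_{\tau_I}(u)).$$

The vectors $G_j$ there are the normalized increments of $(w,B_1,\dots,B_s)$. Let $\mathcal G_I(u)$ be the resulting value of $\mathcal G_\beta(a,b)$. By its definition and successive conditioning,

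$$E\exp\Big\{\frac\beta2\hat{\mathbb L}(u,\mathcal B)-\sum_{I\notin\mathcal B}\mathcal G_I(u)\Big\}=1.$$

Take $M>2/\epsilon$. Markov's inequality and a union bound show that whp, for all net points and all $\mathcal B$,

$$\frac\beta2\hat{\mathbb L}(u,\mathcal B)\le(l+\epsilon)R+\sum_{I\notin\mathcal B}\mathcal G_I(u).$$

*Step 3: the normalizers.* Lemma A.3(ii), with radius $C_0U$, gives

$$\mathcal G_I(u)\le\mathsf M_I\{V_I-\Gamma_\beta(a_{\tau_I}(u),b_{\tau_I}(u))\}.$$

The variables $V_I\ge0$ are independent and do not depend on $u$. For large $M$ and $n$, they satisfy $EV_I^2\le\epsilon^2$. The number of blocks diverges, so Chebyshev's inequality gives $\sum_I\mathsf M_IV_I\le2\epsilon R$ whp.

Finally, $\Gamma_\beta$ is Lipschitz. For $|\mathcal B|=o(R)$, Assumption 2.1 gives

$$\sum_{I\notin\mathcal B}\mathsf M_I\Gamma_\beta(a_{\tau_I}(u),b_{\tau_I}(u))=R\int_0^1\Gamma_\beta(a_t(u),b_t(u))\,dt+o(R).\qquad∎$$

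#### 5.1.3. Proof of (i)

We show that, for $l\ge0$ and fixed $y,H>0$,

$$\frac{\max\mathbb D}R\le\max\{l(1+y^2)-y\,\mathsf a_n(D),\,-H\}+o_p(1), \tag{5.4}$$

where the maximum runs over the parameters of the models defining $\Xi_n(D,l)$. Parameters with $\mathbb D<-n^{0.6}$ can be ignored. For the others, apply Lemma 5.1(i), and put $u'=(1-\epsilon)u$.

We first exclude large $u'$. Assumption 2.1 gives $\Gamma_1(a_t(u),b_t(u))\ge|u|/(6C_0)$. For large $U$, Lemma 5.2 with $\beta=1$ therefore gives $\mathbb L/R\le-U/(4C_0)$ on the sphere of radius $U$. Since $\mathbb L(cu,\mathcal B)\le c\,\mathbb L(u,\mathcal B)$ for $c\ge1$, the condition $|u'|\ge U$ implies

$$\mathbb D/R\le-|u|/(4C_0)+5/M+o(1)|u|\le-H,$$

provided $U$ is large enough.

Now let $|u'|\le U$. For $k\in D$, we have $u_k=-\sqrt{n/2}\,\theta_{0,k}/R$, and the entry of $\sigma_t'^\top u$ belonging to $B_k$ is $u_k\gamma_{k,t}$. Hence $\int_0^1|a_t(u)|dt\ge\mathsf a_n(D)$. Lemma 5.2 with $\beta=2/(1+y^2)$ gives

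$$\frac{\mathbb D}R\le\frac{(1+y^2)(l+4\epsilon)}{1-\epsilon}-y\,\mathsf a_n(D)+\frac5M+o(1).$$

Since $\epsilon$ can be taken small and $M$ large, (5.4) follows.

We have $\hat{\mathbb H}_{m^*}\ge\mathbb H_n(\vartheta_0)$, so (5.4) also bounds $\Xi_n(D,l)/R$. For $l\ge1$,

$$\inf_{y>0}\{l(1+y^2)-y\mathsf a\}=l-\frac{\mathsf a^2}{4l}.$$

After truncation at $-H$, finitely many values of $y$ approximate this infimum uniformly in $\mathsf a\ge0$. This proves (i).

#### 5.1.4. Proof of (ii)

By (5.4) with $D=\emptyset$ and $l=0$, we have $\hat{\mathbb H}_{m^*}-\mathbb H_n(\vartheta_0)=o_p(R)$. It remains to find a parameter with a large enough value of $\mathbb D$.

Passing to subsequences, assume that $\mathsf a_n(D)\to\mathsf a$. Fix a real number $l'\in(0,l)$, and put

$$\kappa=2l',\qquad\beta=\frac{2\kappa^2}{\kappa^2+\mathsf a^2},\qquad b=\frac\kappa{\sqrt\beta}.$$

Take $l$ disjoint groups of $p'=\lfloor(p-s)/l\rfloor$ irrelevant covariates. For a tuple $\mathbf k$ containing one index from each group, define a parameter as follows:

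- $\theta_k=\theta_{0,k}$ on $m^*\setminus D$;
- $u_k=b/\sqrt l$ on $\mathbf k$;
- all other entries of $\theta$ vanish;
- $\alpha$ is chosen so that $x=x^{\mathbf k}$ has mean zero.

We are in the setting of Lemma A.3 with $L=n$, $\mathsf M=R$ and $|a|=\mathsf a_n(D)$.

*Step 1: tilting.* Condition on $\mathcal V=\sigma(w,X_1,\dots,X_s)$. Let $Q$ be the law of the covariates in $\mathbf k$ tilted by the density

$$\Lambda_{\mathbf k}=\exp\{\tfrac\beta2\ell(x^{\mathbf k})-\mathcal G_\beta\}.$$

Its relative entropy is $\mathcal K=\beta\partial_\beta\mathcal G_\beta-\mathcal G_\beta$, where $b$ is held fixed. Since $\mathcal G_\beta$ is convex in $\beta$, the limit in Lemma A.3(i) may be differentiated. This gives

$$\frac{\mathcal K}R\xrightarrow{p}\frac\kappa4+\frac{\beta(\kappa^2+\mathsf a^2)}{8\kappa}=l',\qquad\frac{2(\mathcal K+\mathcal G_\beta)}{\beta R}\xrightarrow{p}l'-\frac{\mathsf a^2}{4l'}. \tag{5.5}$$

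We use the coordinates from the proof of Lemma A.3. Under $Q$, the $\tilde\zeta_i$ are independent normal variables with some means $m_i$ and variances $1-c_i$, where $c_i=\kappa^2/(\nu_i^2+\kappa^2)$. All orthogonal directions keep their original law.

For a nonempty set $A$ of positions in the tuple, let $\Lambda_A$ be the marginal density of the corresponding covariates, and put $\varrho=|A|/l$. Then $\Lambda_A$ is the likelihood ratio of $\bigotimes_iN(\sqrt\varrho\,m_i,1-\varrho c_i)$ to the standard normal law.

The function $h(c)=-c-\log(1-c)$ is convex, vanishes at zero, and satisfies $h(c)\ge c^2/2$. Consequently,

$$E_Q\log\Lambda_A=\tfrac12\sum_i\{\varrho m_i^2+h(\varrho c_i)\}\le\varrho\mathcal K,$$

$$\operatorname{Var}_Q\log\Lambda_A\le\sum_i\big(\varrho m_i^2+\tfrac12\varrho^2c_i^2\big)\le2\mathcal K. \tag{5.6}$$

Completing the square shows that, under $Q$,

$$\langle x,\phi_i\rangle=\frac{\kappa^2\hat\xi_i+\nu_ia^\top\zeta_i}{\nu_i^2+\kappa^2}+\frac{b\,\mathsf n_i}{(\nu_i^2+\kappa^2)^{1/2}},$$

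where the $\mathsf n_i$ are independent standard normal variables, independent of $\mathcal V$.

After averaging over $\mathcal V$, these coefficients are centred and uncorrelated. As in the proof of Lemma A.3, $|x|^2$ has mean and variance $O(R)$. Since $\phi_i(j)^2\le2/n$, we also have $Ex_j^2=O(R/n)=O(n^{-1/2})$. Each $x_j$ is a Gaussian polynomial of degree at most two. Equivalence of its moments gives $\max_j|x_j|\le n^{-1/5}$ whp.

Put $\iota=(1-l'/l)/2$, and let $E_{\mathbf k}$ be the event that

$$\frac{\ell(x^{\mathbf k})}R\ge l'-\frac{\mathsf a^2}{4l'}-\epsilon,\qquad|x^{\mathbf k}|^2\le CR,\qquad\max_j|x^{\mathbf k}_j|\le n^{-1/5},$$

and that $\Lambda_A\le p^{(1-\iota)|A|}$ for every nonempty $A$. Here $C$ does not depend on $\epsilon$. By (5.5), (5.6) and Chebyshev's inequality, $Q(E_{\mathbf k})\to1$ in probability.

*Step 2: a second-moment argument.* Let $\mathcal U=(p')^{-l}\sum_{\mathbf k}\Lambda_{\mathbf k}1_{E_{\mathbf k}}$. Then $E[\mathcal U|\mathcal V]=Q(E_{\mathbf k})$.

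In $E[\mathcal U^2|\mathcal V]$, pairs of disjoint tuples contribute at most $1$ in total. Pairs agreeing exactly on $A\ne\emptyset$ form a proportion at most $(p')^{-|A|}$. For each such pair, conditioning on the common covariates bounds its term by

$$E\big[\Lambda_A^2\,1\{\Lambda_A\le p^{(1-\iota)|A|}\}\,\big|\,\mathcal V\big]\le p^{(1-\iota)|A|}.$$

Thus $E[\mathcal U^2|\mathcal V]\le1+o(1)$. By the Cauchy–Schwarz inequality, whp some $E_{\mathbf k}$ occurs.

For that tuple, $\alpha-\alpha_0=\sqrt2\,x_1=o(1)$, because $X_0=0$. The new coefficients have squared norm

$$\frac{2R^2b^2}n=\frac{4l'^2R^2}n+\frac{|\theta_{0,D}|^2}2+o(1).$$

The parameter is therefore admissible by Assumption 2.2. Lemma 5.1(ii) gives

$$\mathbb D/R\ge l'-\frac{\mathsf a^2}{4l'}-(C+1)\epsilon-o(1).$$

Letting $\epsilon\downarrow0$ and then $l'\uparrow l$ completes the proof. ∎

### 5.2. Proof of Theorem 3.2

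Among the models of type $(D,l)$, the smallest excess of the criterion over its value at $m^*$ is

$$(l-|D|)\pi_n-\Xi_n(D,l).$$

There are finitely many types. For $l\ge1$, Theorem 3.1 compares this excess, divided by $R$, with

$$(\rho-1)l-\rho|D|+\frac{\mathsf a_n(D)^2}{4l}. \tag{5.7}$$

Under the conditions of (i), expression (5.7) is bounded below by a positive constant, including when $D=\emptyset$. Theorem 3.1(i) with $H>\rho K$ excludes all types with $l\ge1$. For $l=0$ and $D\ne\emptyset$, use (5.4) with $y=H$ and $\mathsf a_n(D)\ge2$.

In the first case of (ii), expression (5.7) is negative for $(D,l)=(\emptyset,1)$. In the second, its upper limit is negative for the $l$ attaining $\mathsf t_\rho(|D|)$. By Theorem 3.1(ii), whp some model is strictly preferred to $m^*$. ∎

### 5.3. Proof of Theorem 3.3

Let $k=|D|$. Reveal also the positions of the coefficients in $m^*\setminus D$. The remaining unknown is an ordered $k$-tuple $\mathbf k$, uniformly distributed over at least $(p-s)^k$ values. Any selected support agrees with at most $k!$ of them.

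Let $f_{\mathbf k}$ be the density of $(\Delta_jY)_{j\le n}$ given $X$. For any conditional density $f$ not depending on $\mathbf k$, splitting according to the size of $f_{\mathbf k}/f$ gives

$$P[\text{success}]\le P\big[\log(f_{\mathbf k}/f)>(1-\epsilon)kR\big]+\frac{k!\,p^{(1-\epsilon)k}}{(p-s)^k}. \tag{5.8}$$

We construct $f$ so that the first term vanishes for small $\epsilon$.

Let $\chi_t$ be the contribution of the covariates in $\mathbf k$ to $\eta_t$. The numbers $v_j=\int_{t_{j-1}}^{t_j}e^{\eta_t-\chi_t}dt$ are known. We can write

$$\Delta_jY=\sqrt{v_jS_j}\,Z'_j,$$

where $S_j$ is a weighted average of $e^{\chi_t}$ over $(t_{j-1},t_j]$. The $Z'_j$ are independent standard normal variables, independent of $X$.

Put $g=2kR/n=O(n^{-1/2})$, and define

$$\hat S_1=1,\qquad\hat S_{j+1}=(1-g)\hat S_j+g\,(\Delta_jY)^2/v_j.$$

Let $f$ be the product of the successive $N(0,v_j\hat S_j)$ densities. With $\varepsilon_j=\hat S_j/S_j-1$,

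$$\log\frac{f_{\mathbf k}}f=\frac12\sum_j\Big\{\log(1+\varepsilon_j)-\frac{Z_j'^2\varepsilon_j}{1+\varepsilon_j}\Big\}. \tag{5.9}$$

Write $\chi^{(j)}=\chi_{t_{j-1}}$, and set $\chi^{(0)}=0$ and $S_0=Z'_0=1$. The increments of $\chi$ over sampling intervals have variance $g^2\mathsf a_n(D)^2/(2k^2)=O(g^2)$. Hence, in every fixed $L^q$ and uniformly in $i<j$,

$$S_i/S_j=1+\chi^{(i)}-\chi^{(j)}+O\big(g+g^2(j-i)\big).$$

We have $\hat S_j=\sum_{i<j}\varpi_{ij}S_iZ_i'^2$, with $\varpi_{0j}=(1-g)^{j-1}$ and $\varpi_{ij}=g(1-g)^{j-1-i}$ for $i\ge1$. These weights sum to one, and

$$\sum_i\varpi_{ij}(j-i)=O(1/g),\qquad\sum_{i\ge1}\varpi_{ij}^2(j-i)=O(1).$$

Burkholder's inequality, applied conditionally on $X$, shows that $\sum_i\varpi_{ij}(Z_i'^2-1)(\chi^{(i)}-\chi^{(j)})$ is $O(g)$ in $L^q$. Thus $\varepsilon_j=\rho_j+O(g)$ in $L^q$, where

$$\rho_j=\sum_{i<j}\varpi_{ij}\big(Z_i'^2-1+\chi^{(i)}-\chi^{(j)}\big).$$

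This sequence is the autoregression

$$\rho_{j+1}=(1-g)\rho_j+g(Z_j'^2-1)-\Delta_j\chi,\qquad\rho_1=0.$$

Its innovations are independent, with variance $2g^2\{1+\mathsf a_n(D)^2/(4k^2)\}$. In particular, $\rho_j$ and $\varepsilon_j$ are $O(\sqrt g)$ in every $L^q$, and $\max_j|\varepsilon_j|\xrightarrow{p}0$.

Square the recursion and sum over $j$. The cross terms total $O_p(g\sqrt R)$, and the boundary term is $O_p(g)$. Division by $2g-g^2$ gives

$$\sum_j\rho_j^2=2kR\Big(1+\frac{\mathsf a_n(D)^2}{4k^2}\Big)+o_p(R).$$

The expression in braces in (5.9) equals

$$\tfrac12\varepsilon_j^2+(Z_j'^2-1)(\varepsilon_j^2-\varepsilon_j)+O\big((1+Z_j'^2)|\varepsilon_j|^3\big).$$

Given $X$, the middle terms are martingale differences, and their sum is $O_p(\sqrt R)$. The last terms, and the error in replacing $\varepsilon_j^2$ by $\rho_j^2$, total $O_p(ng^{3/2})=o_p(R)$. Therefore

$$\log\frac{f_{\mathbf k}}f=\frac{kR}2\Big(1+\frac{\mathsf a_n(D)^2}{4k^2}\Big)+o_p(R).$$

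If $\limsup_n\mathsf a_n(D)<2k$, both terms in (5.8) tend to zero for small $\epsilon$. ∎

## Appendix A. Auxiliary results

We keep the notation of Section 5.1. For $d\in\mathbb R^n$, let $\mathsf S_j$ be its partial sums, restarted in each block. Define

$$T_I(d)=\sum_{j\in I}d_j^2+\max_{j\in I}\mathsf S_j^2,\qquad\|d\|_*^2=\frac1n\sum_IT_I(d).$$

### A.1. Bounds for the covariates

**Lemma A.1.** *Let $N$ be a continuous scalar Itô process with bounded coefficients. Suppose that its quadratic variation over each block $I$ is at most $v^2|I|/n$, where $v\ge R^{-1/4}$ is deterministic. Let $d_j$ be $\mathcal F_{t_j}$-measurable, and let $v'>0$ be deterministic. Outside an event of probability at most $Ce^{-3R}$,*
$$|\Pi N|^2\le Cv^2n/R,\qquad|\Pi'N|^2\le Cn^{1/3},$$
$$|\langle\Pi N,d\rangle|\,1\{\|d\|_*\le v'\}\le Cvv'\sqrt n.$$
*The constant depends only on $M$, the coefficient bound and $\sup_nR/\sqrt n$.*

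*Proof.* Suppose that a continuous martingale has quadratic variation at most $\varsigma^2$ on each of $q$ consecutive intervals. Its oscillations $O_i$ on these intervals satisfy $E[e^{O_i^2/(C\varsigma^2)}|\text{past}]\le2$. By Markov's inequality,

$$P\Big[\sum_iO_i^2>C\varsigma^2(q+3R)\Big]\le e^{-3R}. \tag{A.1}$$

After including the drift, the squared oscillations of $N$ sum to at most $Cv^2$ over blocks and at most $C$ over cells. This gives the first two bounds.

On a block with last index $i'$, summation by parts gives

$$\sum_{j\in I}(\Pi N)_jd_j=(\Pi N)_{i'}\mathsf S_{i'}-\sum_{j\in I\setminus\{i'\}}(\mathsf S_j-d_j)\Delta_jN-\sum_{j\in I\setminus\{i'\}}d_j\Delta_jN.$$

Sum over the blocks, and work on $\{\|d\|_*\le v'\}$. The first terms total at most $Cvv'\sqrt n$, by the Cauchy–Schwarz inequality.

The second sum has a predictable integrand. Its martingale part has quadratic variation at most $Cv^2v'^2n/R$. The exponential martingale inequality bounds that part by $Cvv'\sqrt n$, outside probability $2e^{-3R}$. Its drift part is at most $Cv'\sqrt{n/R}$.

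For the third sum, let $N^c$ be the martingale part of $N$. The martingale differences $(\Delta_jN^c)^2-\Delta_j\langle N\rangle$ are conditionally sub-exponential with scale $C/n$. Bernstein's inequality gives

$$\sum_j(\Delta_jN)^2\le2v^2+C\sqrt{R/n}\le Cv^2$$

outside probability $e^{-3R}$. The Cauchy–Schwarz inequality completes the proof. ∎

### A.2. Bounds for the noise

**Lemma A.2.** *The following hold whp.*

*(a) $\|\xi\|_*\le C$ and $\sum_I(\Sigma_I\xi)^2/|I|\le2R/M$. For any given $\epsilon_n\to0$, $\max_{|\mathcal B|\le\epsilon_nR}\|\xi1_{\mathcal B}\|_*=o(1)$.*

*(b) $\|\tilde\xi-\xi\|_*=o(1)$, $\max_j|\omega_j-1|=o(1)$ and $\max_jZ_j^2\le3\log n$. For all clean $j$, $|z_j-Z_j|\le n^{-0.4}$.*

*(c) Uniformly over cells, the averages of $Z_j^2$ and $Z_j^4$ are $1+o(1)$ and $3+o(1)$, and*
$$|\Sigma_{\mathsf c}\tilde\xi|\le n^{0.17},\qquad\sum_{j\in\mathsf c}|\tilde\xi_j|\le C|\mathsf c|,$$
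$$|\mathsf c|^{-1}\#\{j\in\mathsf c:|z_j|\le y\}\le0.8y+o(\lambda)\quad\text{for all }y\ge0.$$

*Proof.* The variables $T_I(\xi)/|I|$ are independent and have bounded second moments, by Burkholder's inequality. The same is true of $(\Sigma_I\xi)^2/|I|$, which has mean one. Chebyshev's inequality gives the first two assertions of (a). The third follows from

$$\|\xi1_{\mathcal B}\|_*^2\le n^{-1}|\mathcal B|^{1/2}\Big(\sum_IT_I(\xi)^2\Big)^{1/2}=O_p(\sqrt{\epsilon_n}).$$

The variable $\sup_t|\eta_t|$ has bounded exponential moments of every order. Hence $\max_j|\omega_j-1|\to0$ in every $L^q$. Let $z_j^c$ be $z_j$ with the contribution of $J$ removed. Burkholder's inequality gives $\|z_j^c-Z_j\|_{L^q}\le C_qn^{-1/2}$. The bounds on maxima in (b) follow by union bounds.

Now write

$$\tilde\xi_j-\xi_j=\{\omega_j\psi(Z_j)-\xi_j\}+\omega_j\{\psi(z_j^c)-\psi(Z_j)\}+\omega_j\{\psi(z_j)-\psi(z_j^c)\}.$$

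The first terms are martingale differences tending to zero in every $L^q$, uniformly in $j$. By Doob's inequality, their $\|\cdot\|_*$ norm is $o_p(1)$. The second terms are $O(n^{-1/2})$ in every $L^q$, so their squared $\|\cdot\|_*$ norm has mean $O(1/R)$. Since $|\psi|\le C/\lambda$, the absolute values of the third terms sum to $O_p(N_J/\lambda)=O_p(n^{1/7})$. This proves (b).

The same decomposition, with high moments and a union bound over cells, gives $|\Sigma_{\mathsf c}\tilde\xi|\le n^{0.17}$ because $0.17>1/6$. The bounds on cell averages follow in the same way.

For the last assertion, apply the Dvoretzky–Kiefer–Wolfowitz inequality to the $|Z_j|$ in each cell, and use $P[|Z_j|\le y]\le0.8y$. The total error is at most

$$C(n^{-1/6}\log n+n^{-0.4}+N_Jn^{-1/3})=o_p(\lambda).\qquad∎$$

### A.3. A Gaussian integral

Let $G_1,\dots,G_L$ be independent standard normal vectors in $\mathbb R^{s+1}$. Put $\xi_j=(G_{j,1}^2-1)/\sqrt2$ and $W_j=\sum_{i<j}G_i$. Let $\tilde W$ be an independent scalar standard Gaussian random walk.

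For $\mathsf M>0$, $a\in\mathbb R^{s+1}$ and $b\ge0$, let $x$ be the vector $(\mathsf M/L)(a^\top W_j+b\tilde W_j)_{j\le L}$ minus its average over $j$. Define

$$\mathcal G_\beta(a,b)=\log E\big[e^{\beta\ell(x)/2}\,\big|\,G_1,\dots,G_L\big].$$

**Lemma A.3.** *Let $\mathsf M\to\infty$ and $\mathsf M/L\to0$.*

*(i) For $\beta,b>0$ and $\kappa=\sqrt\beta\,b$,*
$$\frac{\mathcal G_\beta(a,b)}{\mathsf M}\to-\frac\kappa2+\frac{\beta(\kappa^2-|a|^2)}{4\kappa}.$$
*The supremum of the error over any bounded set of $a$ tends to zero in $L^2$.*

*(ii) For $\beta\in(0,2)$ and $U>0$,*
$$V:=\sup_{|a|,\,b\le U}\big\{\mathcal G_\beta(a,b)/\mathsf M+\Gamma_\beta(a,b)\big\}_+\to0\quad\text{in }L^2.$$

*Proof.* The vectors $\phi_i(j)=\sqrt{2/L}\cos(\pi i(j-\tfrac12)/L)$, $1\le i<L$, form an orthonormal basis of the centred vectors. They are the singular vectors of the difference operator, with singular values $2\sin(\pi i/(2L))$. Therefore

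$$\langle x,\phi_i\rangle=\frac{a^\top\zeta_i+b\tilde\zeta_i}{\nu_i},\qquad\nu_i=\frac{2L}{\mathsf M}\sin\frac{\pi i}{2L}.$$

Here the $\zeta_i$ and $\tilde\zeta_i$ are independent standard normal vectors and variables, formed from the steps of $W$ and $\tilde W$ respectively.

Put $\hat\xi_i=\langle\xi,\phi_i\rangle$. Then $\ell(x)=\sum_i\{\hat\xi_i^2-(\hat\xi_i-\langle x,\phi_i\rangle)^2\}$. Integrating out the $\tilde\zeta_i$ gives

$$\mathcal G_\beta(a,b)=-\tfrac12\mathcal D(\kappa)+\tfrac\beta2\mathcal Q(a,\kappa),$$

where

$$\mathcal D(\kappa)=\sum_i\log\Big(1+\frac{\kappa^2}{\nu_i^2}\Big),\qquad\mathcal Q(a,\kappa)=\sum_i\Big\{\hat\xi_i^2-\frac{(\nu_i\hat\xi_i-a^\top\zeta_i)^2}{\nu_i^2+\kappa^2}\Big\}.$$

We have $\nu_{\lceil\mathsf My\rceil}\to\pi y$ and $\nu_i\ge2i/\mathsf M$. Dominated convergence gives

$$\frac{\mathcal D(\kappa)}{\mathsf M}\to\frac1\pi\int_0^\infty\log\Big(1+\frac{\kappa^2}{\nu^2}\Big)d\nu=\kappa,\qquad\frac1{\mathsf M}\sum_i\frac1{\nu_i^2+\kappa^2}\to\frac1{2\kappa}.$$

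The vectors $(\xi_j,G_j)$ are independent and centred, with finite fourth moments. Their covariance is the identity, because $\xi_j$ is even in $G_j$. This is why leverage has no effect on the limit. The $\hat\xi_i$ and the entries of the $\zeta_i$ are orthonormal linear forms in these vectors, and

$$\mathcal Q(a,\kappa)=\sum_i\frac{\kappa^2\hat\xi_i^2+2\nu_i\hat\xi_ia^\top\zeta_i-(a^\top\zeta_i)^2}{\nu_i^2+\kappa^2}.$$

Thus $E\mathcal Q/\mathsf M\to(\kappa^2-|a|^2)/(2\kappa)$.

The variance of a quadratic form in such independent vectors is at most a constant times its squared Hilbert–Schmidt norm. For fixed $\kappa>0$, this gives

$$\operatorname{Var}\mathcal Q\le C\sum_i\frac{\kappa^4+\nu_i^2|a|^2+|a|^4}{(\nu_i^2+\kappa^2)^2}=O(\mathsf M).$$

Since $\mathcal Q$ is a polynomial of degree two in $a$, the convergence is uniform on bounded sets. This proves (i).

For (ii), note that $\mathcal D$ and $\mathcal Q$ both increase with $\kappa$. Divide $[0,\sqrt\beta\,U]$ into finitely many intervals of length at most $\epsilon$. If $\kappa$ lies in one of them, say $[\kappa_0,\kappa_1]$, then

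$$\frac{\mathcal G_\beta(a,b)}{\mathsf M}\le\frac{-\mathcal D(\kappa_0)+\beta\mathcal Q(a,\kappa_1)}{2\mathsf M}\le\frac\epsilon2-\Big\{\frac{(2-\beta)\kappa_1}4+\frac{\beta|a|^2}{4\kappa_1}\Big\}+o_{L^2}(1),$$

uniformly in $|a|\le U$. The expression in braces is at least $\Gamma_\beta(a,b)$, by $\kappa_1\ge\sqrt\beta\,b$ and the arithmetic–geometric mean inequality. Letting $\epsilon\downarrow0$ proves (ii). ∎
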